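# Distributionally robust decision-making under subexponential memory: large deviations and the collapse of entropy-rate ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Streamflow discharge is often modeled by a superposition of Ornstein–Uhlenbeck processes (supOU) or of continuous-state branching processes with immigration (supCBI). If model ambiguity is placed on the stationary law $p$ alone, the memory of the process has no effect on the resulting decision. We instead distort the law of the whole path and penalize its Kullback–Leibler divergence per unit time. We prove a Donsker–Varadhan-type large deviation principle for the occupation measure and identify the zeros of its rate function: they are exactly the laws obtained from $p$ by adding an independent nonnegative variable. This degeneracy has a sharp threshold. With self-excitation, it occurs if and only if the autocorrelation does not decay exponentially. Without self-excitation, it occurs if and only if the autocorrelation is not $O(e^{-c\sqrt t})$ for any $c>0$. The robust flood problem then has the value of diverting the entire river, however small the ambiguity. The robust low-flow problem does converge to its benchmark, and under long memory we find its ambiguity premium, including the leading constant. Finally, weighting the divergence by the relaxation time removes the degeneracy, and under self-excitation no weight of smaller order does.

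## 1. Introduction

### 1.1 Background

Rules for diverting river water are designed from models fitted to limited data. Distributionally robust optimization accounts for this by testing a rule against distorted models and charging each distortion a divergence. Discharge records also have slowly decaying autocorrelations. These are reproduced by mixed moving average (MMA) processes, notably the supOU process (Barndorff-Nielsen, 2001) and the self-exciting supCBI process (Yoshioka, 2022).

Yoshioka et al. (2026) combined the two ingredients in a diversion problem with conditional value-at-risk (CVaR) terms for low and high flows. Their distortion acts on the stationary density. This density depends on the distribution of reversion speeds only through one inverse moment, so a Markovian river and a long-memory river can give the same optimization problem. Their work thus raises the question of what memory does to a robust decision.

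To answer it, one must distort the dynamics. The standard penalty is the relative entropy rate (Dupuis et al., 2000; Hansen and Sargent, 2001). In the usual theory, the worst-case cost tends to the benchmark cost as the ambiguity vanishes, with a first correction given by a variance (Lam, 2016; Dupuis et al., 2016). For Markov processes, the long-run problem is governed by the large deviation principle (LDP) of Donsker and Varadhan (1975).

For superpositions with subexponential memory, the related results known to us concern linear statistics. LDPs are available for finite superpositions (Macci and Pacchiarotti, 2017), Poisson cluster counts (Bordenave and Torrisi, 2007), and partial sums of moving averages (Ghosh and Samorodnitsky, 2009). Grahovac et al. (2019, 2022) showed that integrated supOU processes are intermittent and can deviate with polynomially small probability. On the robust side, Yoshioka and Yoshioka (2023a) distorted the reversion measure, and Yoshioka and Yoshioka (2023b) treated an exponential disutility under dynamic uncertainty. Yoshioka (2026) noted that the Kullback–Leibler divergence can fail to bound the cumulants of a supOU process and proposed state-dependent divergences.

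### 1.2 Objective and contribution

Our objective is to determine the effect of memory on long-run robust decisions. The losses are nonlinear and bounded, so none of the effects below is caused by a divergent moment.

1. We prove an LDP with a convex rate function for the occupation measure, known in hydrology through the flow duration curve (**Theorem 1**). Under self-excitation it holds for every distribution of reversion speeds.
2. We characterize the distortions that cost nothing and give a necessary and sufficient condition on the autocorrelation for their existence (**Theorem 2**). Under this condition an adversary can add any amount of water at zero entropy rate, but cannot remove any.
3. For decreasing losses under long memory, we find the exact first correction to the benchmark cost (**Theorem 3**). It is of larger order than the usual variance correction.
4. We identify the critical weighting of the divergence that removes the degeneracy (**Theorem 4**).

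Several ideas are borrowed. Rate functions with many zeros are known for the Gaussian free field (Bolthausen and Deuschel, 1993) and for degenerate jump processes (Basile and Bertini, 2015). Proving an LDP by joining blocks is the Ruelle–Lanford method (Dembo and Zeitouni, 1998). The new step here is to join blocks without a mixing estimate, by discarding the slow part of each block and rebuilding it from controlled pulses. Shifted expectations appear in the stable limit theorems of Roueff et al. (2012), and covariance identities were applied to Laplace transforms by Houdré and Privault (2002). The idea of a speed-dependent divergence is taken from Yoshioka (2026).

**Section 2** defines the model. **Section 3** states the results. **Section 4** applies them to the two cases of Yoshioka et al. (2026), and **Section 5** concludes. All proofs are in the **Appendices**.

## 2. Mathematical model

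### 2.1 Stationary MMA processes

Fix $A>0$, $B\ge0$, a probability measure $\pi$ of reversion speeds on $(0,\infty)$, and a Lévy measure $v$ on $(0,\infty)$. Put $M_1=\int z\,v(\mathrm dz)$. The following is assumed throughout.

***Assumption 1*** *We have $R=\int\rho^{-1}\pi(\mathrm d\rho)<\infty$ and $\gamma=1-BM_1>0$. The measure $v$ charges every open interval, and $\int(e^{\theta_0z}-1)v(\mathrm dz)<\infty$ for some $\theta_0>0$.*

The tempered stable measures used for streamflow satisfy the conditions on $v$.

Let $\mathbb P_z$ be the law of the continuous-state branching process

$$Z_\tau=z-\int_0^\tau Z_\sigma\,\mathrm d\sigma+\int_0^\tau\!\int_0^{BZ_{\sigma-}}\!\!\int_0^\infty z'\,\mathcal M(\mathrm d\sigma,\mathrm dy,\mathrm dz'), \tag{1}$$

where $\mathcal M$ is a Poisson random measure with intensity $\mathrm d\sigma\,\mathrm dy\,v(\mathrm dz')$. Then $Z_\tau\ge ze^{-\tau}$ and $\mathbb E_zZ_\tau=ze^{-\gamma\tau}$. Set $Z_\tau=0$ for $\tau<0$, and write

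$$|Z|=\int_0^\infty Z_\tau\,\mathrm d\tau,\qquad N=A\int \mathbb P_z\,v(\mathrm dz).$$

We write $N(\cdot)$ for integration against $N$, and similarly for other measures. Thus $N(|Z|)=AM_1/\gamma$.

A *pulse* $\omega=(s,\rho,Z)$ has birth time $s$, speed $\rho$, and value $\omega(t)=Z_{\rho(t-s)}$. Its volume in a time interval $J$ is $|\omega|_J=\int_J\omega(t)\mathrm dt$, and its total volume is $|\omega|=|Z|/\rho$. For a configuration $\zeta$ of pulses, put $X^\zeta_t=\sum_{\omega\in\zeta}\omega(t)$. The discharge is

$$X=X^\xi,\qquad \xi\ \text{Poisson with intensity}\ \Pi=\mathrm ds\,\pi(\mathrm d\rho)\,N(\mathrm dZ). \tag{2}$$

For $B=0$ this is the supOU process. For $B>0$ and finitely supported $\pi$, it is the cluster representation (Li, 2011) of the Markovian lift in Yoshioka et al. (2026). For general $\pi$ we take (2) as the definition of the supCBI process. A positive minimum discharge can be absorbed into the loss function, so we omit it.

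The process $X$ is stationary and ergodic, because time shifts of $\xi$ are mixing. It has finite variance, and its autocorrelation is (Yoshioka, 2022)

$$\operatorname{Cor}(t)=\frac1R\int e^{-\gamma\rho t}\rho^{-1}\pi(\mathrm d\rho). \tag{3}$$

We denote the law of $X_0$ by $p$.

### 2.2 Slow memory

***Definition 1*** *The memory is **slow** if either*

*(a) $B>0$ and $\operatorname{Cor}(t)$ is not $O(e^{-ct})$ for any $c>0$, or*

*(b) $B=0$ and $\operatorname{Cor}(t)$ is not $O(e^{-c\sqrt t})$ for any $c>0$.*

*The memory is **long** if $\int_0^\infty\operatorname{Cor}(t)\mathrm dt=\infty$, that is, if $\int\rho^{-2}\pi(\mathrm d\rho)=\infty$.*

Long memory is slow. So is every power-law autocorrelation, whether integrable or not.

***Proposition 1*** *For $B>0$, the memory is slow if and only if $\pi((0,r])>0$ for all $r>0$. For $B=0$, it is slow if and only if*

$$\liminf_{r\to0}\,r\ln\frac1{\pi((0,r])}=0. \tag{4}$$

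*If (4) fails, then $\int\rho^{-1}e^{\kappa/\rho}\pi(\mathrm d\rho)<\infty$ for some $\kappa>0$.*

## 3. Optimization problem

### 3.1 Benchmark case

We use the objective of Yoshioka et al. (2026). A fraction $c\in[0,1]$ of the discharge $x$ is diverted, at the loss

$$F(x,u,w,c)=g(|c-\hat c|)+\frac\lambda\alpha\big(u-(1-c)x\big)^++\frac\eta{1-\beta}\big((1-c)x-w\big)^+ .$$

Here $g$ is continuous and increasing, and $\hat c\in[0,1]$ is the target ratio. The weights $\lambda,\eta\ge0$ and levels $\alpha,\beta\in(0,1)$ belong to the lower and upper CVaR terms, whose auxiliary variables are $u,w\ge0$. With $f_{u,w}(x)=\min_cF(x,u,w,c)$, the benchmark value is

$$V=\inf_{u,w\ge0}\{-\lambda u+\eta w+p(f_{u,w})\}. \tag{5}$$

Their robust problem replaces $p(f_{u,w})$ by $\mu\ln p(e^{f_{u,w}/\mu})$, where a large $\mu>0$ means little ambiguity. Since $f_{u,w}$ is bounded, its value is $V+O(1/\mu)$.

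### 3.2 Distributionally robust case

Let $P_T$ be the law of $(X_t)_{0\le t\le T}$. For bounded $f$, the Gibbs variational formula gives

$$\mathcal E_{\mu,T}(f):=\sup_Q\frac1T\Big\{\mathbb E_Q\!\int_0^T\! f(X_t)\mathrm dt-\mu\,\mathrm{KL}(Q|P_T)\Big\}=\frac\mu T\ln\mathbb E\exp\Big(\frac1\mu\int_0^T\! f(X_t)\mathrm dt\Big). \tag{6}$$

Give $\Xi=[0,\infty]$ the metric $|e^{-x}-e^{-y}|$. Let $\mathcal P$ be the compact space of probability measures on $\Xi$, with the corresponding 1-Wasserstein distance $d$. The occupation measure of a path $x$ is $\hat p_T[x]=T^{-1}\int_0^T\delta_{x_t}\mathrm dt$, and we write $\hat p_T=\hat p_T[X]$.

***Theorem 1*** *Suppose that the memory is slow or that $\pi((0,r])=0$ for some $r>0$. When $B>0$, this covers every $\pi$. Then $\hat p_T$ satisfies an LDP in $\mathcal P$ with speed $T$ and a convex, lower semicontinuous rate function $I$. Consequently, for $f\in C(\Xi)$,*

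$$\mathcal E_\mu(f):=\lim_{T\to\infty}\mathcal E_{\mu,T}(f)=\max_{m\in\mathcal P}\{m(f)-\mu I(m)\}. \tag{7}$$

Call $m\in\mathcal P$ *free* if there are $T_n\to\infty$ and laws $Q_n$ with $\mathrm{KL}(Q_n|P_{T_n})=o(T_n)$ under which $\hat p_{T_n}\to m$ in probability. No positive bound on the entropy rate excludes a free law. When Theorem 1 applies, the free laws are the zeros of $I$. Put

$$\bar f(z)=\mathbb Ef(X_0+z),\qquad z\in\Xi .$$

***Theorem 2*** *(a) Every free law is a convolution $p*\nu$ with $\nu\in\mathcal P$.*

*(b) If the memory is slow, then $\{I=0\}=\{p*\nu:\nu\in\mathcal P\}$, and for $f\in C(\Xi)$,*

$$\mathcal E_\mu(f)\downarrow\max_{z\in\Xi}\bar f(z)\quad\text{as }\mu\to\infty. \tag{8}$$

*(c) If the memory is not slow, then $p$ is the only free law with no mass at $\infty$.*

The path-space counterpart of (5) is

$$W_T(\mu)=\inf_{u,w,c}\sup_Q\Big\{-\lambda u+\eta w+\frac1T\mathbb E_Q\!\int_0^T\!F(X_t,u,w,c_t)\mathrm dt-\frac\mu T\mathrm{KL}(Q|P_T)\Big\},$$

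where $c_t\in[0,1]$ may be any measurable function of time and the path.

***Proposition 2*** *If the memory is slow, then*

$$W(\mu):=\lim_{T\to\infty}W_T(\mu)=\min_{u,w\ge0}\{-\lambda u+\eta w+\mathcal E_\mu(f_{u,w})\}, \tag{9}$$

$$\lim_{\mu\to\infty}W(\mu)=\min_{u,w\ge0}\max_{z\in\Xi}\{-\lambda u+\eta w+\mathbb Ef_{u,w}(X_0+z)\}. \tag{10}$$

As the ambiguity vanishes, the problem therefore becomes a game against an unknown additional base flow $z$.

### 3.3 Small-ambiguity expansion

For nonincreasing $f$, the limit in (8) is the benchmark $p(f)$. To describe the next term, set

$$H_f(Z)=\int_0^\infty\big(\bar f(0)-\bar f(Z_\tau)\big)\mathrm d\tau,\qquad b(\mu)=\int\frac1\rho\min\Big\{1,\frac1{\mu\rho}\Big\}\pi(\mathrm d\rho),$$

and $\varphi(y)=e^{-y}-1+y$. Under long memory, $b(\mu)\to0$ and $\mu b(\mu)\to\infty$.

***Theorem 3*** *Suppose that the memory is long. Uniformly over bounded nonincreasing $f$ with a common Lipschitz constant, as $\mu\to\infty$,*

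$$\mathcal E_\mu(f)=p(f)+\mu\iint\varphi\Big(\frac{H_f(Z)}{\mu\rho}\Big)\pi(\mathrm d\rho)N(\mathrm dZ)+o(b(\mu)). \tag{11}$$

*For nonconstant $f$, the middle term is of exact order $b(\mu)$. If $\pi$ is the Gamma law with shape $\alpha_\pi\in(1,2)$ and scale $\beta_\pi$, then, with the same uniformity,*

$$\mathcal E_\mu(f)=p(f)+\big(K(f)+o(1)\big)\mu^{1-\alpha_\pi},\qquad K(f)=\frac{\Gamma(-\alpha_\pi)}{\Gamma(\alpha_\pi)\beta_\pi^{\alpha_\pi}}N\big(H_f^{\alpha_\pi}\big). \tag{12}$$

Formula (11) requires no regular variation of $\pi$.

### 3.4 Weighted divergence

The entropy rate charges a pulse once, although the effect of the pulse lasts for a time of order $1/\rho$. This suggests weighting the charge.

Let $\tilde\xi$ be a Poisson process of pairs $(\omega,y)$, $y>0$, with intensity $\Pi\otimes\mathrm dy$. A *distortion* is a nonnegative field $k(s,\rho,Z)$ that equals $1$ for $s\notin[0,T]$ and is predictable when the points of $\tilde\xi$ are revealed in order of birth. Let $X^k$ be the sum of the pulses with $y\le k(\omega)$. For a weight $\psi>0$ and $\phi(k)=k\ln k-k+1$, define

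$$\mathcal E^\psi_{\mu,T}(f)=\sup_k\frac1T\mathbb E\Big[\int_0^Tf(X^k_t)\mathrm dt-\mu\int\psi(\rho)\phi(k)\,\mathrm d\Pi\Big].$$

For $\psi\equiv1$, the penalty is the usual relative entropy of a change of Poisson intensity.

***Theorem 4*** *(a) If $\psi(\rho)\ge1/\rho$, then for every $T$ and every bounded 1-Lipschitz $f$,*

$$0\le\mathcal E^\psi_{\mu,T}(f)-p(f)\le\mu R\,N\big(e^{|Z|/\mu}-1-|Z|/\mu\big)=O(1/\mu).$$

*(b) Suppose that $B>0$, the memory is slow, and $\rho\psi(\rho)\to0$ as $\rho\to0$. Then $\lim_{T\to\infty}\mathcal E^\psi_{\mu,T}(f)=\sup f$ for every $\mu$ and every bounded nondecreasing $f$ on $[0,\infty)$.*

## 4. Applications

Yoshioka et al. (2026) fitted supCBI processes with $B>0$, tempered stable $v$, and Gamma $\pi$ at two sites on the Hii River. Both models satisfy Assumption 1 and have slow memory. As in that study, we take $g(y)=y^2/2$.

### 4.1 Case 1: Control of the low flow

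***Proposition 3*** *Let $\eta=0$ and $\lambda>0$, and write $f_u=f_{u,w}$. Let $\pi$ be Gamma with $1<\alpha_\pi<2$. Then*

$$W(\mu)=V+(K_*+o(1))\mu^{1-\alpha_\pi},$$

*where $K_*>0$ is the minimum of $K(f_u)$ over the minimizers $u$ of (5).*

The fitted shape is $\alpha_\pi=1.82$. The ambiguity premium is therefore of order $\mu^{-0.82}$, compared with $O(\mu^{-1})$ when only the stationary density is distorted.

### 4.2 Case 2: Control of the high flow

***Proposition 4*** *Let $\lambda=0$ and $\eta>0$, and suppose that the memory is slow. Then $W(\mu)=g(1-\hat c)$ for every $\mu>0$. This value is attained by diverting the whole discharge.*

For $\hat c=0$ the robust value is $1/2$ for all $\mu$ and $\eta$, whereas $V\le\eta\,\mathrm{CVaR}^{1-\beta}(X_0)$ tends to zero with $\eta$. The fitted shape is $\alpha_\pi=2.09$, so the collapse occurs even though the autocorrelation is integrable. By Theorem 4(a), the weight $1/\rho$ restores the value $V+O(1/\mu)$.

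## 5. Conclusion

Once ambiguity is placed on the dynamics, memory determines whether a robust diversion problem stays close to its benchmark. Under slow memory, the entropy rate gives no protection against upward shifts of the flow. It gives an informative low-flow problem, with a nonclassical premium under long memory, and a degenerate flood problem. Weighting by relaxation time removes the degeneracy.

Some questions remain open. We have no explicit formula for $I$ away from its zeros, and Theorem 3 is restricted to monotone losses. Theorem 1 does not cover supOU processes whose memory is subexponential but not slow, although Theorem 2(a) and (c) do.

## Appendices

### Appendix A: Lemmas

We write $\xi_{\mathcal D}$ for the restriction of $\xi$ to a set $\mathcal D$. Given $r>0$, split $X=Y+S$, where $Y$ collects the pulses with $\rho>r$ and $S$ those with $\rho\le r$. Then $\mathbb ES_0\to0$ as $r\to0$. Let $\mathrm{TV}_T$ be the total variation of $e^{-S}$ on $[0,T]$. The pulses born before time $0$ satisfy

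$$\int_{s<0}|\omega|_{[0,T]}\,\mathrm d\Pi=\mathbb EX_0\int_0^T\operatorname{Cor}(t)\mathrm dt=o(T). \tag{13}$$

We use the following elementary facts without comment. The distance $d$ is jointly convex and at most $1$. It satisfies $d(m*\nu,m'*\nu')\le d(m,m')+d(\nu,\nu')$. For nonnegative paths,

$$d(\hat p_T[x+y],\hat p_T[x+y'])\le\frac1T\int_0^T|e^{-y_t}-e^{-y'_t}|\mathrm dt\le\frac1T\int_0^T|y_t-y'_t|\mathrm dt .$$

***Lemma A.1*** *(a) $N(|Z|e^{\theta_1|Z|})<\infty$ for some $\theta_1>0$.*

*(b) Let $n(\mathrm dy)=\int_0^\infty N(Z_\tau\in\mathrm dy)\mathrm d\tau$ and $n_1(\mathrm dy)=\int_0^\infty N\big(\int_0^\tau Z_\sigma\mathrm d\sigma;\,Z_\tau\in\mathrm dy\big)\mathrm d\tau$. For every $K$ there is $K'$ such that $n_1\le K'n$ on $(0,K]$.*

***Proof of Lemma A.1***

(a) For small $a>0$, the number $\theta=a-B\int(e^{az}-1)v(\mathrm dz)$ is positive. The process $\exp(aZ_\tau+\theta\int_0^\tau Z_\sigma\mathrm d\sigma)$ is a positive local martingale, so $\mathbb E_ze^{\theta|Z|}\le e^{az}$. Hence $N(e^{\theta|Z|}-1)<\infty$. Now use $ye^{y/2}\le e^y-1$.

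(b) Put $\bar v(y)=v((y,\infty))$ and $G_z(\mathrm dy)=\mathbb E_z\int_0^\infty Z_\tau1\{Z_\tau\in\mathrm dy\}\mathrm d\tau$. This measure has mass $z/\gamma$. Apply Dynkin's formula to the primitive of a bounded continuous function and let $\tau\to\infty$. The result is

$$G_z=1_{(0,z)}\mathrm dy+G_z*(B\bar v).$$

Since $\int B\bar v=1-\gamma$, iteration shows that $G_z$ has a density between $1_{(0,z)}$ and $1/\gamma$. Thus $y\,n(\mathrm dy)\ge A\bar v(K)\mathrm dy$ on $(0,K]$. By the Markov property,

$$y\,n_1(\mathrm dy)=\int z\,n(\mathrm dz)G_z(\mathrm dy)\le\gamma^{-1}N(|Z|)\,\mathrm dy. \qquad\square$$

***Lemma A.2*** *(a) If $0\le h\le1$ and $\int h\,\mathrm d\Pi\le aT$ with $0<a<\varepsilon$, then*

$$\mathbb P\Big(\sum_{\omega\in\xi}h(\omega)\ge\varepsilon T\Big)\le\exp\Big(-\varepsilon T\ln\frac{\varepsilon}{ea}\Big).$$

*(b) Fix $r>0$ and $U\ge0$. Let $Y''_t$ be the part of $Y_t$ due to pulses with $t-s\ge U$. For $K>\mathbb EY''_0$, we have $\mathbb P(\int_0^TY''_t\mathrm dt\ge KT)\le e^{-c(K)T}$, where $c(K)>0$ and $c(K)\to\infty$ as $K\to\infty$.*

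*(c) Given $\varepsilon,C>0$, every sufficiently small $r$ satisfies $\mathbb P(\mathrm{TV}_T>\varepsilon T)\le e^{-CT}$ for large $T$.*

***Proof of Lemma A.2***

For (a) and (b) we use Chernoff's bound with $\ln\mathbb Ee^{\theta\sum h}=\int(e^{\theta h}-1)\mathrm d\Pi$. In (a), take $\theta=\ln(\varepsilon/a)$. In (b), the logarithmic moment generating function is at most

$$\theta T\int_{\rho>r}\rho^{-1}N\Big(e^{\theta|Z|/r}\int_{\rho U}^\infty Z_\tau\mathrm d\tau\Big)\pi(\mathrm d\rho).$$

The integral is finite for $\theta\le r\theta_1$ and tends to $\mathbb EY''_0$ as $\theta\to0$. This proves (b).

(c) The process $S$ has finite variation and increases only by jumps. Its jump compensator is at most $(A\pi((0,r])+BrS_{t-})v(\mathrm dz)\mathrm dt$. A jump of size $z$ lowers $e^{-S}$ by an amount $j\le\min\{1,ze^{-S_{t-}}\}$, and $\mathrm{TV}_T\le1+2\sum j$. Since $e^{2\theta j}-1\le(e^{2\theta}-1)j$ and $Se^{-S}\le1$, the exponential supermartingale gives

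$$\ln\mathbb Ee^{\theta\mathrm{TV}_T}\le\theta+(e^{2\theta}-1)M_1\big(A\pi((0,r])+Br\big)T .$$

Take $\theta=(C+2)/\varepsilon$ and then $r$ small. $\square$

The next lemma shows that slow pulses can hold any prescribed level cheaply.

***Lemma A.3*** *Suppose that the memory is slow. Given $\varepsilon>0$ and a finite set $\mathcal G\subset(0,\infty)$, there is $n_0$ with the following property. For all $\rho_0,\ell_0>0$, there are $\ell\ge\ell_0$ and a set $\mathcal D\subset\{0\le s<\ell,\ \rho\le\rho_0\}$ with $\Pi(\mathcal D)<\infty$ such that, for each $a\in\mathcal G$,*

$$\mathbb P\Big(\#\xi_{\mathcal D}\le n_0,\ \big\|X^{\xi_{\mathcal D}}-a1_{[0,\ell]}\big\|_{L^1(\mathbb R)}\le\varepsilon\ell\Big)\ge e^{-\varepsilon\ell}. \tag{14}$$

***Proof of Lemma A.3***

We take $\ell=U/\rho_1$, $J=(\sigma\rho_1,\rho_1]$, and $\mathcal D=\{0\le s<\ell,\ \rho\in J,\ Z_0\ge z_0\}$. The constants $\sigma\in(0,1)$ and $z_0>0$ are chosen before $\rho_1\le\min\{1,\rho_0\}$. Hence $\Pi(\mathcal D)\le\varepsilon\ell/2$ for small $\rho_1$.

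For disjoint sets $\mathcal D_i\subset\mathcal D$, the configuration $\xi_{\mathcal D}$ consists of exactly one pulse from each with probability $e^{-\Pi(\mathcal D)}\prod_i\Pi(\mathcal D_i)$. We work in the rescaled time $\rho_1t$. It suffices to find sets with $\prod_i\Pi(\mathcal D_i)\ge e^{-\varepsilon\ell/2}$ that force an $L^1$ distance of at most $\varepsilon U$ from $a1_{[0,U]}$.

*The case $B=0$.* Take a pulse of size $a$ at time $0$ and pulses of size $a(1-e^{-h})$ at the times $h,2h,\ldots<U$, all with rescaled speed $1$. The $L^1$ error is at most $ahU+a$. Fix $h$ and $U$ so that this is at most $\varepsilon U/2$ for all $a\in\mathcal G$, and put $n_0=\lceil U/h\rceil$.

An exponential pulse depends continuously in $L^1$ on its parameters. The error therefore stays at most $\varepsilon U$ when the birth times and sizes vary in small fixed intervals and the rescaled speeds vary in $(\sigma,1]$, with $\sigma$ near $1$. This gives $n_0$ disjoint sets with $\Pi(\mathcal D_i)\ge c_0\pi(J)$, where $c_0>0$ does not depend on $\rho_1$.

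We have $\liminf_{\rho_1\to0}\rho_1\ln(1/\pi(J))=0$. Otherwise, summing over the bands $(\sigma^{j+1}r,\sigma^jr]$ would contradict (4). So $(c_0\pi(J))^{n_0}\ge e^{-\varepsilon U/(2\rho_1)}$ for some arbitrarily small $\rho_1$.

*The case $B>0$.* For $0<h\le a/20$, we claim that there are $c_0,C_0>0$ such that, for all $U$,

$$N(\mathcal A_U)\ge c_0e^{-C_0U},\qquad\mathcal A_U=\Big\{\sup_{0\le\tau\le U}|Z_\tau-a|\le7h,\ \int_U^\infty Z_\tau\mathrm d\tau\le\frac{4a}\gamma\Big\}. \tag{15}$$

Let $e^{\tau_0}=(a+h)/(a-h)$ and $|z-a|\le h$. Then $a-ze^{-\tau_0}\in[h,3h]$. Consider the atoms $(\tau_i,y_i,z_i)$ of $\mathcal M$ with $\tau_i\le\tau_0$ and $y_i\le2Ba$. Require that one of them satisfies

$$y_i\le Ba/2,\qquad\big|z_ie^{-(\tau_0-\tau_i)}-(a-ze^{-\tau_0})\big|\le h/2,$$

and that the others have total size at most $h/2$. This event has probability bounded below uniformly in $z$, because $v$ has full support and $M_1<\infty$. On it, (1) gives $a-3h\le Z_\tau\le a+7h$ for $\tau\le\tau_0$, and $|Z_{\tau_0}-a|\le h$. Iterating with the Markov property, and applying Markov's inequality to the volume after $U$, proves (15).

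Take $n_0=1$ and $z_0=\min\mathcal G/2$. Let $\mathcal D_1$ consist of the pulses with rescaled birth time in $[0,1]$, speed in $J$, and $Z\in\mathcal A_U$. The rescaled error is at most

$$3a+7hU+2a(\sigma^{-1}-1)U+4a/(\gamma\sigma).$$

This is at most $\varepsilon U$ for small $h$, $\sigma$ near $1$, and large $U$. Also $\Pi(\mathcal D_1)\ge c_0\pi(J)e^{-C_0\rho_1\ell}$. Choose a small $\rho_1$ with $\pi(J)>0$ and $C_0\rho_1\le\varepsilon/4$, and then take $U$ large. $\square$

### Appendix B: Proofs of theorems and propositions

***Proof of Proposition 1***

By (3), $R\operatorname{Cor}(t)\ge r^{-1}e^{-\gamma rt}\pi((0,r])$. If $\pi((0,r])=0$, then $\operatorname{Cor}(t)\le e^{-\gamma rt}$. These two bounds settle the case $B>0$.

If $\operatorname{Cor}(t)=O(e^{-c\sqrt t})$, take $\sqrt t=c/(2\gamma r)$ in the first bound. This gives $\pi((0,r])=O(e^{-c^2/(4\gamma r)})$, so (4) fails. Conversely, if (4) fails, then $1/\rho$ has an exponential tail under $\pi$, which gives the stated integrability. The inequality $\gamma\rho t+\kappa/\rho\ge2\sqrt{\gamma\kappa t}$ then yields $\operatorname{Cor}(t)=O(e^{-2\sqrt{\gamma\kappa t}})$. $\square$

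***Proof of Theorem 1***

Define

$$I^-(m)=\lim_{\varepsilon\to0}\liminf_{T\to\infty}-\frac1T\ln\mathbb P(d(\hat p_T,m)<\varepsilon),$$

and define $I^+$ in the same way with $\limsup$. We prove that

$$I^+\Big(\frac{m_1+m_2}2\Big)\le\frac{I^-(m_1)+I^-(m_2)}2. \tag{16}$$

Taking $m_1=m_2$ gives $I^+=I^-=:I$. On a compact space this equality implies the LDP with lower semicontinuous rate function $I$ (Dembo and Zeitouni, 1998, Theorem 4.1.11). Then (16) gives convexity, and Varadhan's lemma gives (7).

Assume that $c_i=I^-(m_i)<\infty$ for $i=1,2$. Fix $\varepsilon\in(0,1/10)$ and $C=2\max_ic_i+4$. Call an event depending on a length $L$ *negligible* if its probability is at most $e^{-CL}$ for large $L$.

*Step 1: Choice of parameters.* Suppose first that the memory is slow. Fix $a_*\in(0,\varepsilon)$ with $\varepsilon\ln(\varepsilon/(ea_*))\ge C$. Let $\mathcal G\subset(0,\infty)$ be a finite $\varepsilon$-net of $\Xi$, and take $n_0$ from Lemma A.3. We make the following choices in order. Each claim of negligibility follows from Lemma A.2.

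1. Choose $\delta\in(0,1)$ with $\iint\min\{\delta,|Z|/\rho\}\,\mathrm d\pi\,\mathrm dN\le a_*/2$. Call a pulse *small* if $|\omega|_{[0,L]}\le\delta$. By (13), the small pulses have expected volume at most $a_*L$ in $[0,L]$ for large $L$. The event that this volume exceeds $\varepsilon L$ is negligible.
2. Choose $\rho_0$ so that the pulses with $\rho\le\rho_0$ contribute at most $\delta a_*$ to $\mathbb EX_0$. The event that more than $\varepsilon L$ of them are not small is negligible.
3. Take $\ell$ and $\mathcal D$ from Lemma A.3, with $\ell$ so large that $\ln\#\mathcal G\le\varepsilon\ell$ and $n_0\ln(1+(1+\max\mathcal G)\ell/\delta)\le\varepsilon\ell$.
4. Choose $r\le\rho_0$ so that $\{\mathrm{TV}_L>\varepsilon L/\ell\}$ is negligible.
5. Choose $K$ so that $\{\int_0^LY_t\mathrm dt>\varepsilon KL/2\}$ is negligible. Take $K'$ from Lemma A.1.

Let $\mathcal C_L=\{\rho>r,\ |\omega|_{[0,L]}>\delta\}$, a set of finite intensity, and put $\zeta=\xi_{\mathcal C_L}$. With $\varepsilon'=\varepsilon\delta r/(4K')$, the event that more than $\varepsilon'L$ pulses of $\zeta$ are born before $0$ is negligible, by (13) and Lemma A.2(a).

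If instead $\pi$ vanishes near $0$, take $r=\rho_0$ below its support and omit choice 3. In that case $S=0$, and below we take $y=0$ and use no translates of $\mathcal D$.

*Step 2: A single block.* Fix $i$. There are arbitrarily large $L'$ with

$$\mathbb P(d(\hat p_{L'},m_i)<\varepsilon)\ge e^{-(c_i+\varepsilon)L'}.$$

Outside the event in choice 5, the time spent by $Y$ above $K$ is at most $\varepsilon L'/2$. By Fubini's theorem, there are deterministic $t_0\in[0,\varepsilon L']$ and $t_1\in[(1-\varepsilon)L',L']$ such that the additional requirement $Y_{t_0},Y_{t_1}\le K$ keeps at least one eighth of this probability. Put $L=t_1-t_0$ and $c_i'=(c_i+2\varepsilon)/(1-2\varepsilon)<C$. Stationarity gives

$$\mathbb P\big(d(\hat p_L,m_i)<3\varepsilon,\ Y_0\le K,\ Y_L\le K\big)\ge e^{-c_i'L}.$$

Remove the other negligible events. By choice 4, there is then a step function $y$ with $\int_0^L|e^{-S_t}-e^{-y_t}|\mathrm dt\le3\varepsilon L$. It takes a value in $\mathcal G$ on each complete interval $[j\ell,(j+1)\ell)$ and vanishes on the remainder. There are at most $e^{\varepsilon L}$ such functions.

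Hence, for one deterministic $y$, the following hold together with probability at least $\frac12e^{-(c_i'+\varepsilon)L}$: the bounds $Y_0,Y_L\le K$; at most $\varepsilon'L$ pulses of $\zeta$ are born before $0$; and

(i) $d(\hat p_L[X^\zeta+y],m_i)<7\varepsilon$;

(ii) at most $\varepsilon L$ pulses of $\zeta$ have $\rho\le\rho_0$.

This event is determined by the speeds of the pulses and their restrictions to $[0,L]$, since birth before $0$ is almost surely equivalent to $\omega(0)>0$. Condition on these data. By the marking theorem and the Markov property of $Z$, a pulse of $\zeta$ has conditional mean volume $\omega(L)/(\gamma\rho)$ after time $L$. If it was born before $0$, its conditional mean volume before $0$ is

$$\rho^{-1}\frac{\mathrm dn_1}{\mathrm dn}(\omega(0))\le K'/r .$$

The conditional mean volume of $\zeta$ outside $[0,L]$ is thus at most $K/(\gamma r)+\varepsilon\delta L/4$. For large $L$, with conditional probability at least $1/2$,

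(iii) the volume of $\zeta$ outside $[0,L]$ is at most $\varepsilon\delta L$.

We can therefore fix a length $L=L_i$ and a step function $y$ for which (i)–(iii) hold with probability at least $e^{-(c_i'+2\varepsilon)L_i}$. These three conditions involve only $\zeta$.

*Step 3: Joining the blocks.* For large $T$, place $\lfloor T/(2L_i)\rfloor$ blocks of length $L_i$, for $i=1,2$, side by side in $[0,T]$. Attach to each block the corresponding translate of $\mathcal C_{L_i}$. Attach to each complete step of its function $y$ the corresponding translate of $\mathcal D$.

On all these sets take independent Poisson processes, each with the restriction of $\Pi$ as its intensity. Let $G$ be the event that every block process satisfies (i)–(iii) and that every step process satisfies the event in (14) for the height of its step. With $\bar c=(c_1'+c_2')/2$,

$$\mathbb P(G)\ge e^{-(\bar c+3\varepsilon)T}.$$

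Let $\zeta^*$ be the sum of these processes. On $G$, the path $X^{\zeta^*}$ is within $2\varepsilon T$ in $L^1$ of the concatenation of the block paths $X^\zeta+y$. For large $T$, its occupation measure is therefore within $10\varepsilon$ of $\bar m=(m_1+m_2)/2$.

Let $\mathcal C^*$ be the union of the attached sets, and let $k(\omega)$ count those that contain $\omega$. Then $\zeta^*$ is Poisson with intensity $k\Pi$. Its law has density

$$e^{-\int_{\mathcal C^*}(k-1)\mathrm d\Pi}\prod_{\omega}k(\omega)\le\prod_\omega k(\omega)$$

with respect to the law of $\xi_{\mathcal C^*}$. We bound this product on $G$, using that the translates of $\mathcal D$ are disjoint.

A pulse of a block process satisfies

$$k(\omega)\le1+1\{\rho\le\rho_0\}+\delta^{-1}(\text{its volume outside its block}).$$

By (ii) and (iii), a block contributes a factor of at most $e^{2\varepsilon L_i}$. A pulse of a step process satisfies $k(\omega)\le1+|\omega|/\delta\le1+(1+\max\mathcal G)\ell/\delta$. By choice 3, a step contributes at most $e^{\varepsilon\ell}$. The density is thus at most $e^{3\varepsilon T}$ on $G$, and

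$$\mathbb P\big(d(\hat p_T[X^{\xi_{\mathcal C^*}}],\bar m)\le10\varepsilon\big)\ge e^{-(\bar c+6\varepsilon)T}.$$

The pulses outside $\mathcal C^*$ are independent of $\xi_{\mathcal C^*}$. In any given block, each of them is small or has $\rho\le r$. Their expected volume in the blocks is at most $2\varepsilon T$, so this volume is at most $4\varepsilon T$ with probability at least $1/2$. For all large $T$ we conclude that

$$\mathbb P(d(\hat p_T,\bar m)<15\varepsilon)\ge\tfrac12e^{-(\bar c+6\varepsilon)T}.$$

Letting $\varepsilon\to0$ proves (16). $\square$

***Proof of Theorem 2***

A law $m$ is free if and only if $I^-(m)=0$. For sufficiency, condition $P_T$ on shrinking neighborhoods of $m$. For necessity, use $Q(G)\ln(1/P_T(G))\le\mathrm{KL}(Q|P_T)+\ln2$.

(a) We show that, for each $\varepsilon>0$ and all sufficiently small $r$,

$$\mathbb P\big(d(\hat p_T,\,p*\hat p_T[S])>9\varepsilon\big)\ \text{decays exponentially in }T. \tag{17}$$

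Since $\{p*\nu:\nu\in\mathcal P\}$ is compact, this proves (a).

By ergodicity, choose $\ell$ with $\mathbb Ed(\hat p_\ell,p)\le\varepsilon$. For small $r$ we have $\mathbb ES_0\le\varepsilon$, and $\{\mathrm{TV}_T>\varepsilon T/\ell\}$ is exponentially unlikely. Choose $U$ in Lemma A.2(b) with $\mathbb EY''_0\le\varepsilon$, and put $Y'=Y-Y''$.

Consider the distances between $p$ and the occupation measures of $Y'$ on the intervals $[j\ell,(j+1)\ell)$. They form a bounded, stationary, finitely dependent sequence with mean at most $3\varepsilon$. By Hoeffding's inequality on residue classes, their average is at most $4\varepsilon$ outside an exponentially unlikely event. By Lemma A.2(b), we may also assume that $\int_0^TY''_t\mathrm dt\le2\varepsilon T$.

Let $\tilde S_t=S_{\ell\lfloor t/\ell\rfloor}$. The successive distances between

$$\hat p_T,\qquad\hat p_T[Y'+\tilde S],\qquad p*\hat p_T[\tilde S],\qquad p*\hat p_T[S]$$

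are then at most $3\varepsilon$, $4\varepsilon+o(1)$, and $\varepsilon$. This gives (17).

(b) Fix $a\in(0,\infty)$. Apply Lemma A.3 with $\mathcal G=\{a\}$ and with $\rho_0$ so small that speeds up to $\rho_0$ contribute at most $\varepsilon$ to $\mathbb EX_0$. Take $\lceil T/\ell\rceil$ consecutive translates of $\mathcal D$. With probability at least $e^{-\varepsilon(T+\ell)}$, their pulses sum to a path within $\varepsilon(T+\ell)$ of $a$ in $L^1[0,T]$.

The sum $X'$ of the other pulses is independent of this event, and $\mathbb Ed(\hat p_T[X'],p)\le\varepsilon+o(1)$. For large $T$, therefore,

$$\mathbb P(d(\hat p_T,p*\delta_a)\le5\varepsilon)\ge\tfrac12e^{-\varepsilon(T+\ell)}.$$

Thus $I(p*\delta_a)=0$. The zero set of $I$ is closed and convex, so it contains every $p*\nu$. By compactness and lower semicontinuity, (7) decreases to $\max\{m(f):I(m)=0\}$ as $\mu\to\infty$. Together with (a), this is (8).

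(c) If $B>0$, then $S=0$ for small $r$, and (17) gives the claim. Let $B=0$. Take $\kappa$ from Proposition 1 and $K=\ln(1/\varepsilon)$, with $\varepsilon<1$. For pulses with $\rho\le r$, put

$$h(\omega)=\int_0^T\omega(t)1\{\omega(t)\le K\}\mathrm dt .$$

The pulses are exponential, so $h\le K/\rho$. With $\theta=\kappa/K$,

$$\ln\mathbb Ee^{\theta\sum h}\le\theta\int he^{\theta h}\mathrm d\Pi\le\theta T\,N(|Z|)\int_{(0,r]}\rho^{-1}e^{\kappa/\rho}\pi(\mathrm d\rho).$$

The last integral vanishes as $r\to0$. For small $r$, outside an exponentially unlikely event,

$$\int_0^TS_t1\{S_t\le K\}\mathrm dt\le\sum h\le\varepsilon T .$$

Then $\hat p_T[S]$ is within $2\varepsilon$ of a law on $\{0,\infty\}$. By (17), every free law is a mixture of $p$ and $\delta_\infty$. $\square$

***Proof of Proposition 2***

For fixed $u,w$, the smallest pointwise minimizer $c$ of $F$ is measurable and is optimal against every $Q$. Hence

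$$W_T(\mu)=\inf_{u,w}\{-\lambda u+\eta w+\mathcal E_{\mu,T}(f_{u,w})\}.$$

The function $f_{u,w}$ is continuous on $[0,\infty)$. We check that it has a limit at infinity. If $\eta=0$, taking $c<1$ close to $\hat c$ shows that the limit is $g(0)$. If $\eta>0$, comparison with $c=1$ shows that the optimal residual flow $(1-c)x$ stays bounded, and so

$$f_{u,w}(\infty)=g(1-\hat c)+\min_{y\ge0}\Big\{\frac\lambda\alpha(u-y)^++\frac\eta{1-\beta}(y-w)^+\Big\}. \tag{18}$$

Thus $f_{u,w}\in C(\Xi)$.

The objective is at most $g(1-\hat c)$ at $u=w=0$. Taking $Q=P_T$ bounds it below by

$$g(0)+\eta w+\lambda(\alpha^{-1}-1)u-\lambda\alpha^{-1}\mathbb EX_0 .$$

After dropping any variable whose weight is zero, we may restrict $(u,w)$ to a compact set independent of $T$ and $\mu$. The objectives are uniformly Lipschitz in $(u,w)$. The limits (7) and (8) are therefore uniform on this set and commute with minimization. $\square$

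***Proof of Theorem 3***

By scaling $f$ and $\mu$, we may take the Lipschitz constant to be $1$. Then $0\le H_f\le|Z|$.

Let $\nabla_\omega G=G(\xi+\delta_\omega)-G(\xi)$. Let $\mathcal T_qG$ be the conditional mean of $G$, given $\xi$, after each point is retained with probability $q$ and an independent Poisson process of intensity $(1-q)\Pi$ is added. Then $\mathbb E\mathcal T_qG=\mathbb EG$ and $\nabla_\omega\mathcal T_qG=q\mathcal T_q\nabla_\omega G$.

The Poisson covariance identity (Last and Penrose, 2017, Theorem 20.2) states that

$$\operatorname{Cov}(G_1,G_2)=\int_0^1\!\!\int\mathbb E[\nabla_\omega G_1\,\mathcal T_q\nabla_\omega G_2]\,\mathrm d\Pi\,\mathrm dq$$

whenever $G_i\in L^2(\mathbb P)$ and $\nabla G_i\in L^2(\mathbb P\otimes\Pi)$. We apply it to bounded functionals with $|\nabla_\omega G|\le\text{const}\cdot|\omega|_{[0,T]}$. This is legitimate because $\int|\omega|^2_{[0,T]}\mathrm d\Pi=\operatorname{Var}\int_0^TX_t\mathrm dt<\infty$.

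*Step 1: The tilted law.* Put $\Phi=\int_0^Tf(X_t)\mathrm dt$ and $\Delta_\omega=-\nabla_\omega\Phi$. Monotonicity gives $0\le\Delta_\omega\le|\omega|_{[0,T]}$. Let $\mathbb E_\varepsilon$ denote expectation under the law with density proportional to $e^{\varepsilon\Phi}$. Taking $G_1=e^{\varepsilon\Phi}$ gives

$$\mathbb E_\varepsilon G-\mathbb EG=-\int_0^1\!\!\int\mathbb E_\varepsilon\big[(1-e^{-\varepsilon\Delta_\omega})\,\mathcal T_q\nabla_\omega G\big]\mathrm d\Pi\,\mathrm dq. \tag{19}$$

In particular, if $|\nabla_\omega G|\le a|\omega|_J$ for an interval $J\subset[0,T]$, then

$$|\mathbb E_\varepsilon G-\mathbb EG|\le a|J|\chi(\varepsilon),\qquad\chi(\varepsilon)=\iint\min\Big\{1,\frac{\varepsilon|Z|}\rho\Big\}\frac{|Z|}\rho\,\mathrm d\pi\,\mathrm dN. \tag{20}$$

The function $\chi$ does not depend on $T$ or $f$, and $\chi(\varepsilon)\to0$ as $\varepsilon\to0$.

*Step 2: The effect of one slow pulse.* Put $h_\omega=H_f(Z)/\rho$ and fix $U$. For a pulse with $J=[s,s+U/\rho]\subset[0,T]$, define

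$$G_\omega=\Big|\rho\int_J\big(f(X_t)-f(X_t+\omega(t))\big)\mathrm dt-\int_0^U\big(\bar f(0)-\bar f(Z_\tau)\big)\mathrm d\tau\Big| .$$

Then

$$\rho|\Delta_\omega-h_\omega|\le\min\Big\{|Z|,\ G_\omega+\int_U^\infty Z_\tau\mathrm d\tau\Big\}.$$

Let $e(\rho,Z,U)=\sup_f\mathbb EG_\omega$. This does not depend on $s$, and it tends to $0$ as $\rho\to0$. To see this, approximate $Z$ in $L^1[0,U]$ by a step function. A step of length $\tau$ contributes at most $2\tau$ times the expected Euclidean 1-Wasserstein distance between $\hat p_{\tau/\rho}$ and $p$. That distance tends to zero by ergodicity and $\mathbb EX_0<\infty$.

Both $G_\omega$ and $\mathcal T_qG_\omega$ satisfy the hypothesis of (20) with $a=2\rho$. Their $\mathbb E_\varepsilon$-expectations are thus at most $e(\rho,Z,U)+2U\chi(\varepsilon)$.

*Step 3: Summation over pulses.* Apply (19) with $G=\Phi$. By (13), the pulses born before $0$ contribute $o(T)$. For the others we use

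$$\big|(1-e^{-\varepsilon\Delta})\Delta'-(1-e^{-\varepsilon h})h\big|\le\min\{1,\varepsilon|\omega|\}\big(|\Delta'-h|+|\Delta-h|\big),$$

valid for $\Delta,\Delta',h\in[0,|\omega|]$. It holds because concavity gives $h|e^{-\varepsilon\Delta}-e^{-\varepsilon h}|\le(1-e^{-\varepsilon h})|\Delta-h|$.

For fixed $(\rho,Z)$, the proportion of birth times $s\in[0,T]$ with $s+U/\rho>T$ vanishes as $T\to\infty$. Step 2 and dominated convergence give

$$\limsup_{T\to\infty}\Big|\frac{\mathbb E_\varepsilon\Phi}T-p(f)-\iint\big(1-e^{-\varepsilon H_f/\rho}\big)\frac{H_f}\rho\,\mathrm d\pi\,\mathrm dN\Big|\le2\int\frac1\rho\min\Big\{1,\frac\varepsilon\rho\Big\}\Theta(\rho,\varepsilon,U)\,\pi(\mathrm d\rho), \tag{21}$$

where

$$\Theta(\rho,\varepsilon,U)=N\Big((1+|Z|)\min\Big\{|Z|,\ e(\rho,Z,U)+2U\chi(\varepsilon)+\int_U^\infty Z_\tau\mathrm d\tau\Big\}\Big).$$

By Lemma A.1(a), $\Theta$ is bounded and $\lim_{U\to\infty}\limsup_{\rho,\varepsilon\to0}\Theta=0$. Speeds above any fixed level contribute $O(\varepsilon)$ to the right side of (21), and $\varepsilon=o(b(1/\varepsilon))$ under long memory. The left side of (21) is therefore $o(b(1/\varepsilon))$, uniformly in $f$.

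We have $\ln\mathbb Ee^{\Phi/\mu}=\int_0^{1/\mu}\mathbb E_\varepsilon\Phi\,\mathrm d\varepsilon$ and $|\mathbb E_\varepsilon\Phi|\le T\sup|f|$. Integrate (21), using the reverse Fatou lemma and the monotonicity of $b$. This proves (11).

*Step 4: The size of the main term.* Since $X_0$ is a Poisson sum of positive terms with finite mean, $p$ charges every neighborhood of $0$. For nonconstant $f$ it follows that $\bar f(0)>\bar f(\infty)$, and so $N(H_f>0)>0$. The claim on the order now follows from $\varphi(y)\asymp\min\{y,y^2\}$ and $N(|Z|+|Z|^2)<\infty$.

For Gamma $\pi$, we have $b(\mu)\asymp\mu^{1-\alpha_\pi}$. Substitute $\rho=y/\mu$ in (11) and use

$$\int_0^\infty\varphi(H/y)y^{\alpha_\pi-1}\mathrm dy=\Gamma(-\alpha_\pi)H^{\alpha_\pi}.$$

The error from replacing $e^{-y/(\mu\beta_\pi)}$ by $1$ is increasing in $H$. It is thus bounded by its value at $H=|Z|$, which vanishes by dominated convergence. This proves (12). $\square$

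***Proof of Theorem 4***

(a) The lower bound follows from $k\equiv1$. For the upper bound, the compensation formula gives

$$\mathbb E\int_0^T|X^k_t-X^1_t|\mathrm dt\le\mathbb E\int_{0\le s\le T}|k-1|\,\frac{|Z|}\rho\,\mathrm d\Pi .$$

Apply Young's inequality $|k-1|y\le\phi(k)+e^y-1-y$ with $y=|Z|/\mu$. The term containing $\phi(k)$ is absorbed by the penalty, and the remainder is the stated bound. It is $O(1/\mu)$ by Lemma A.1(a).

(b) Fix $a,M>0$ and take $\mathcal A_U$ from (15) with $h=a/20$. Let $J=(\rho_1/2,\rho_1]$, with $\rho_1$ small and $\pi(J)>0$. For $s\in[0,T]$ put

$$k=1+k_01_{J\times\mathcal A_U},\qquad k_0\,\pi(J)N(\mathcal A_U)=M\rho_1/U .$$

Since $\phi(1+k_0)\le k_0\ln(1+k_0)$, (15) bounds the weighted divergence per unit time by

$$M\rho_1\big(C_0+o(1)\big)\sup_J\psi\qquad(U\to\infty).$$

For $t\in[U/\rho_1,T]$, the number of added pulses born in $[t-U/\rho_1,t]$ is Poisson with mean $M$. Each of them has $\omega(t)\ge a/2$. Hence $\mathbb P(X^k_t\ge a/2)\ge1-e^{-M}$. Let $T\to\infty$, then $U\to\infty$, then $\rho_1\to0$, and finally $M,a\to\infty$. $\square$

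***Proof of Proposition 3***

The functions $f_u$ are bounded, nonincreasing, and $(\lambda/\alpha)$-Lipschitz. So (12) holds uniformly in $u$, and $K(f_u)$ is continuous in $u$ by dominated convergence.

Insert (12) into (9). Evaluating at a minimizer of (5) gives the upper bound. The lower bound follows because the minimizers in (9) lie in a compact set and accumulate at minimizers of (5).

It remains to show that $K_*>0$. The choice $c=\min\{\hat c,1-u^{3/4}\}$ bounds the objective in (5) by

$$-\lambda u+\tfrac12u^{3/2}+\frac{\lambda u}\alpha\,\mathbb P(X_0<u^{1/4}).$$

This is negative for small $u>0$, because $X_0>0$ almost surely. The objective vanishes at $u=0$, so every minimizer is positive. For such $u$ we have $f_u(0)=\lambda u/\alpha>0=f_u(\infty)$, and hence $K(f_u)>0$. $\square$

***Proof of Proposition 4***

For $\lambda=0$, the function $f_{u,w}$ is nondecreasing, and (18) gives $f_{u,w}(\infty)=g(1-\hat c)$. Theorem 2(b) gives $I(\delta_\infty)=0$. By (7), $\mathcal E_\mu(f_{u,w})=g(1-\hat c)$ for every $\mu$. The minimum in (9) is attained at $w=0$, and the rule $c\equiv1$ has exactly this cost. $\square$

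## References

Barndorff-Nielsen, O. E. (2001). Superposition of Ornstein–Uhlenbeck type processes. *Theory Probab. Appl.* 45.

Basile, G., Bertini, L. (2015). Donsker–Varadhan asymptotics for degenerate jump Markov processes. *ALEA* 12. arXiv:1310.5829.

Bolthausen, E., Deuschel, J.-D. (1993). Critical large deviations for Gaussian fields in the phase transition regime, I. *Ann. Probab.* 21.

Bordenave, C., Torrisi, G. L. (2007). Large deviations of Poisson cluster processes. arXiv:0704.1463.

Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Donsker, M. D., Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.* 28.

Dupuis, P., James, M. R., Petersen, I. (2000). Robust properties of risk-sensitive control. *Math. Control Signals Systems* 13.

Dupuis, P., Katsoulakis, M. A., Pantazis, Y., Plecháč, P. (2016). Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. *SIAM/ASA J. Uncertain. Quantif.* 4. arXiv:1503.05136.

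Ghosh, S., Samorodnitsky, G. (2009). The effect of memory on functional large deviations of infinite moving average processes. *Stochastic Process. Appl.* 119.

Grahovac, D., Leonenko, N. N., Sikorskii, A., Taqqu, M. S. (2019). The unusual properties of aggregated superpositions of Ornstein–Uhlenbeck type processes. *Bernoulli* 25.

Grahovac, D., Leonenko, N. N., Taqqu, M. S. (2022). Intermittency and multiscaling in limit theorems. *Fractals* 30.

Hansen, L. P., Sargent, T. J. (2001). Robust control and model uncertainty. *Amer. Econ. Rev.* 91.

Houdré, C., Privault, N. (2002). Concentration and deviation inequalities in infinite dimensions via covariance representations. *Bernoulli* 8.

Lam, H. (2016). Robust sensitivity analysis for stochastic systems. *Math. Oper. Res.* 41.

Last, G., Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Li, Z. (2011). *Measure-Valued Branching Markov Processes*. Springer.

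Macci, C., Pacchiarotti, B. (2017). Asymptotic results for finite superpositions of Ornstein–Uhlenbeck processes. *Stoch. Anal. Appl.* 35.

Roueff, F., Samorodnitsky, G., Soulier, P. (2012). Function-indexed empirical processes based on an infinite source Poisson transmission stream. *Bernoulli* 18.

Yoshioka, H. (2022). A supCBI process with application to streamflow discharge and a model reduction. arXiv:2206.05923.

Yoshioka, H. (2026). A Musielak–Orlicz approach for modeling uncertainties in long-memory processes. arXiv:2604.00407.

Yoshioka, H., Tsujimura, M., Yoshioka, Y., Hashiguchi, A. (2026). Distributionally robust decision-making under ambiguity: case study of water environmental management. arXiv:2606.16565.

Yoshioka, H., Yoshioka, Y. (2023a). Statistical evaluation of a long-memory process using the generalized entropic Value-at-Risk. arXiv:2301.12435.

Yoshioka, H., Yoshioka, Y. (2023b). Assessing fluctuations of long-memory environmental variables based on the robustified dynamic Orlicz risk. arXiv:2312.02736.
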